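# Optimal Near-Exact Group Testing for Sparse Ferromagnetic Ising Priors on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing, a set of defective items is sought using pooled tests, and dependencies between items can greatly reduce the number of tests needed. Lau, Scarlett and Sun proposed the Ising model as a prior for such dependencies, without bounding the number of tests for it. In this paper, we determine this number for approximate recovery, in the limit where the allowed fraction of mistakes tends to zero. The graph is arbitrary. We assume that the couplings and fields are non-negative, that each of the $n$ items is defective with probability at most $n^{-c}$, and that the number of defectives has mean $k$ and variance $o(k^2)$. Under symmetric noise of capacity $C$, we show that $(1+\alpha)R(c_0\alpha^2)/C$ non-adaptive tests suffice to make at most $\alpha k$ mistakes. Here $R$ is the rate-distortion function of the prior and $c_0$ depends only on $c$. Even adaptive schemes need $R(3\alpha)/C$ tests. If the entropy $H$ of the prior has order $k\ln n$, these bounds meet at $H/C$ as $\alpha\to0$. The design is computed in polynomial time and decoded in linear time. The main ingredient is a structure theorem showing that such priors nearly factorize over blocks of bounded size. When parameters of both signs are allowed, the achievability bound can fail by an arbitrarily large factor.

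## I. Introduction

Group testing, which goes back to Dorfman [2], asks for the defective items in a population, using tests that report whether a pool contains any defective. Most of the theory assumes that the defectives are placed uniformly at random, whereas in applications they often come in correlated groups.

Lau, Scarlett and Sun [1] studied two ways of modeling this. For priors that are uniform over a family of sets, they gave upper and lower bounds that do not match in general. For Ising priors, they gave decoders and experiments, but no bound on the number of tests. This leaves two questions: how many tests does the graph save, and can the saving be obtained efficiently and without adaptivity? We answer both for sparse ferromagnetic priors, in the limit of a small fraction of mistakes.

The difficulty is that a cluster of defectives may carry no more information than a single defective, while making many more tests positive. An efficient design should therefore be aligned with the clusters, but on a general graph the possible clusters overlap. We show that ferromagnetism restricts these overlaps enough for alignment to be possible.

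### A. Problem Setup

**1) Observation model.** The items are $V=[n]$, and the defective set is $S\subseteq V$. Each of $t$ tests reports whether its pool meets $S$. The outcomes are flipped independently with a fixed probability $\rho\in[0,\frac12)$. Logarithms are natural, $h$ is the binary entropy function, and $C=\ln2-h(\rho)$. A design is *non-adaptive* if all pools are chosen in advance.

**2) Ising prior.** Let $\tilde u_j=+1$ for $j\in S$, and $\tilde u_j=-1$ otherwise. As in [1], a graph $(V,E)$ defines the prior
$$P(S)\propto\exp\Big(\sum_{(j,j')\in E}\lambda_{jj'}\tilde u_j\tilde u_{j'}-\sum_{j\in V}\phi_j\tilde u_j\Big).\tag{1}$$
Write $p_v=\mathbb P[v\in S]$, $p(T)=\sum_{v\in T}p_v$ and $k=p(V)$. The graph and all parameters may depend on $n$. Our assumptions are as follows.

- **(A1) Ferromagnetism:** $\lambda_{jj'}\ge0$ and $\phi_j\ge0$ for all $j,j'$.
- **(A2) Sparsity:** $\max_vp_v\le n^{-c}$ for a fixed $c\in(0,1)$.
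- **(A3) Concentration:** $\mathrm{Var}\,|S|=o(k^2)$.

The signs in (A1) are those of the main case in [1]. Conditions (A2) and (A3) play the role of the usual assumption that there are $\Theta(n^\theta)$ defectives. Degrees, edge strengths and cluster sizes are otherwise unrestricted.

Under (A1), increasing functions of $S$ are positively correlated (the FKG inequality). In particular, $\mathrm{Var}\,|S|\ge k/2$ for large $n$, so (A3) implies $k\to\infty$.

**3) Recovery criterion.** For $\alpha\in(0,1)$, the error probability of an estimate $\widehat S$ is
$$\mathbb P_\alpha[\mathrm{err}]=\mathbb P\big[\max\{|S\setminus\widehat S|,|\widehat S\setminus S|\}>\alpha k\big].$$
Our benchmark is the rate-distortion function
$$R(\delta)=\min\big\{I(S;\widehat S):\mathbb E|S\triangle\widehat S|\le\delta k\big\}\le H(S).$$

### B. Related Work

**1) Information-theoretic limits.** Under the uniform prior with $k=\Theta(n^\theta)$, the threshold as $\alpha\to0$ is $k\ln(n/k)/C$ [3]. It is attained in polynomial time by spatial coupling [4], [5].

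**2) Group testing with prior information.** Known communities are exploited in [6]. For arbitrary priors, Nikpey, Sarkar and Saeedi Bidokhti [7] achieve exact recovery with $O(H(S)+k)$ adaptive tests on average, and show that non-adaptive testing can be much worse.

The closest result to ours is that of Ravi and Shomorony [8]. For a two-state Markov chain with $O(\log n)$ defectives, they pool contiguous blocks and come within a factor $1/\ln2$ of the entropy, under the stronger criterion of exact recovery. For clustered infections on graphs, Li, Chai and Zhang [9] give conditions under which a total-variation decoder succeeds with $O(k\log\frac nk)$ tests. We are not aware of an earlier bound with the optimal constant for Ising priors on general graphs.

**3) Techniques.** Our basic correlation inequality is a finite-temperature form of the monogamy inequality for minimal cuts [11]. We derive it by the four-replica method of Ellis and Monroe [10]. Our uncrossing, cut counting and greedy ordering arguments are modeled on the theory of minimum cuts [12]–[14]. The final coding step uses the multiple-access view of group testing [15]. Its fast decoding borrows from [16], [17] the ideas of first identifying short labels and of sending an index in pieces.

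### C. Contributions

- *Optimal number of tests.* Under (A1)–(A3), we give achievability and converse bounds that meet as $\alpha\to0$. The upper bound is non-adaptive and efficient, and the lower bound allows adaptivity.
- *Structure of sparse ferromagnets.* Under (A1) and (A2), a greedy partition into bounded blocks captures the entropy of the prior and of its marginals, up to a small additive error.
- *Role of the signs.* Without (A1), non-adaptive testing can require an arbitrarily large multiple of the entropy.

## II. Theoretical Bounds for Ising Priors

### A. General Achievability and Converse Bounds

Our main result is the following.

**Theorem II.1.** Assume (A1)–(A3). There is a constant $c_0>0$, depending only on $c$, such that for every fixed $\alpha\in(0,1)$ some non-adaptive design and decoder attain $\mathbb P_\alpha[\mathrm{err}]\to0$ with
$$t\le(1+\alpha)\,\frac{R(c_0\alpha^2)}{C}$$
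for all large $n$. A randomized polynomial-time algorithm constructs them with probability $1-o(1)$, given either the parameters in (1) or polynomially many independent samples from the prior. The decoder then runs in time $O(n)$.

*Proof.* See Appendix C. ∎

The converse is the standard data processing bound.

**Theorem II.2.** Under (A3), any scheme with $t$ tests, adaptive or not, that attains $\mathbb P_\alpha[\mathrm{err}]\to0$ has $t\ge R(3\alpha)/C$ for all large $n$.

*Proof.* See Appendix D. ∎

To compare the two bounds, fix any positive sequence $N_n$. Let $\tau_{\rm na}(\alpha)$ be the infimum of $\limsup_nt/N_n$ over non-adaptive schemes with $\mathbb P_\alpha[\mathrm{err}]\to0$. Define $\tau_{\rm ad}(\alpha)$ in the same way for adaptive schemes. The two theorems immediately give the following.

**Corollary II.3.** Under (A1)–(A3), with values in $[0,\infty]$,
$$\lim_{\alpha\to0}\tau_{\rm na}(\alpha)=\lim_{\alpha\to0}\tau_{\rm ad}(\alpha)=\lim_{\delta\to0}\limsup_{n\to\infty}\frac{R(\delta)}{CN_n}.$$

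### B. High-Entropy Priors

The theory in [1] concentrates on priors whose entropy is a constant fraction of $k\ln\frac nk$. In this regime our threshold is explicit.

Add a vertex $g$ that is never defective, and set $w_{jj'}=2\lambda_{jj'}$ and $w_{jg}=2\phi_j$. Let $\mathrm{cut}(K)$ be the total weight of the edges leaving $K$. Then (1) reads $P(S)\propto e^{-\mathrm{cut}(S)}$.

**Corollary II.4.** Assume (A1)–(A3), and that $H(S)\ge\kappa k\ln n$ for a constant $\kappa>0$. For all fixed $\alpha,\gamma\in(0,1)$, vanishing $\mathbb P_\alpha[\mathrm{err}]$ is attained in polynomial time with $(1+\gamma)H(S)/C$ non-adaptive tests. It requires $(1-3\alpha/\kappa)H(S)/C$ tests, even adaptively. Moreover,
$$H(S)=\mathbb E[\mathrm{cut}(S)]+O(k).$$

*Proof.* See Appendix D. ∎

For common parameters $(\lambda,\phi)$, the threshold as $\alpha\to0$ is thus $(2\lambda\,\mathbb E|\partial S|+2\phi k)/C$ to first order, where $\partial S$ is the set of edges between $S$ and $V\setminus S$.

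### C. Mixed-Sign Priors

**Proposition II.5.** For every $A>0$, there are $\alpha>0$ and priors (1), with parameters of both signs and satisfying (A2) and (A3), for which every noiseless non-adaptive scheme with $\mathbb P_\alpha[\mathrm{err}]\to0$ has $t\ge A\cdot H(S)$ for all large $n$.

*Proof.* See Appendix E. ∎

## III. Block Structure and the Test Design

### A. Greedy Blocks

Given $T\subseteq V$ and $\epsilon\in(0,1)$, partition $T$ by repeating the following steps.

1. Start a block $B$ with a remaining item of largest $p_v$, called its *seed*.
2. Find a remaining item $u$ maximizing $\mathbb P[u\in S,\ S\cap B\ne\emptyset]$. If this probability exceeds $\epsilon\,p(B)$, move $u$ into $B$ and repeat this step. Otherwise, or if no item remains, close the block.

We allow these steps to use estimates of the probabilities with additive error $n^{-5}$. Define
$$q_B=\mathbb P[S\cap B\ne\emptyset],\qquad\Psi(T)=\sum_Bq_B\ln\frac1{q_B}.$$

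**Theorem III.1.** Assume (A1) and (A2), fix $\epsilon\in(0,1)$, and let $n$ be large in terms of $c$ and $\epsilon$. For every $T\subseteq\{v:p_v\ge n^{-2}\}$, all blocks have size at most $1+4/\epsilon^2$, and
$$\Psi(T)\le H(S\cap T)+12\epsilon\,p(T)\ln n.$$

*Proof.* See Appendix B. ∎

In the other direction, subadditivity of entropy gives $H(S\cap T)\le\Psi(T)+O_\epsilon(p(T))$. Little is therefore lost by treating the blocks as independent items.

### B. Design and Decoder

Write $T^+=T\cup\{g\}$ and $U_v=\mathbf 1\{v\in S\}$, so that $U_g=0$. Let $\mathrm{dis}(u,v)=\mathbb P[U_u\ne U_v]$. The scheme has four parts.

1. Draw a random set $T$ of representatives, just dense enough that most of $S$ can be inferred by copying nearest representatives.
2. Partition $T$ into greedy blocks. Pool whole blocks to find those that meet $S$, using about $\Psi(T)/C$ tests.
3. Use a negligible number of further tests, also fixed in advance, to find the defectives inside these blocks.
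4. Give each item $v$ the decoded status of $\mathrm{rep}(v)$, its nearest point of $T^+$ under $\mathrm{dis}$.

### C. Limitations

Our bounds need not match for fixed $\alpha$, and they do not cover exact recovery or constant prevalence. The constants are very large, so the scheme is not intended for small instances. We do not analyze the quadratic and linear programming decoders of [1].

## Appendix A: Free Energies and Cuts

In Appendices A–C we assume (A1) and (A2), take $n$ large, and write $L=\frac c2\ln(n+1)$. For $T\subseteq V$ and $A\subseteq T^+$, define
$$Z_T(A)=\sum_{K\subseteq V^+:\,K\cap T^+=A}e^{-\mathrm{cut}(K)},\qquad F_T(A)=\ln\frac{Z_T(\emptyset)}{Z_T(A)}.$$
Then $F_T(A)=F_T(T^+\setminus A)$ and $F_V=\mathrm{cut}$. For $A\subseteq T$,
$$F_T(A)=\ln\frac{\mathbb P[S\cap T=\emptyset]}{\mathbb P[S\cap T=A]}.$$
For disjoint $A,B\subseteq T^+$, put $\Delta(A,B)=F_T(A)+F_T(B)-F_T(A\cup B)$. We omit $T$ when it is clear, and write $u$ for $\{u\}$.

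**Lemma A.1.**

(a) $F(A)+F(B)$ is at least $F(A\cap B)+F(A\cup B)$, and at least $F(A\setminus B)+F(B\setminus A)$. In particular, $\Delta\ge0$.

(b) For pairwise disjoint sets, $\Delta(A,B\cup B')\ge\Delta(A,B)+\Delta(A,B')$. Hence, for pairwise disjoint $A,B_1,B_2,\dots$,
$$\sum_i\Delta(A,B_i)\le\Delta(A,T^+\setminus A)=2F(A).\tag{2}$$

(c) If $A,T'\subseteq T$, then $F_{T'}(A\cap T')\le F_T(A)$. In particular, $F_T(A)\ge L$ for non-empty $A\subseteq T$.

(d) The family $\{A\subseteq T:F_T(A)\le aL\}$ has VC dimension at most $8a$.

*Proof.* (a) Since $\mathrm{cut}$ is submodular, the four functions theorem [18] gives $Z(A)Z(B)\le Z(A\cap B)Z(A\cup B)$. For the second inequality, replace $B$ by its complement.

(b) Let $X_1=A$, $X_2=B$, $X_3=B'$, and let $X_4$ be the rest of $T^+$. By the symmetry of $F$, the claim is equivalent to
$$Z(\emptyset)\prod_{j=2}^4Z(X_1\cup X_j)\le\prod_{j=1}^4Z(X_j).\tag{3}$$
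Up to a common factor, each side is a sum of $\exp(\frac12\sum_{xy}w_{xy}\langle s_x,s_y\rangle)$ over spins $s_x\in\{\pm1\}^4$, with the spins on $T^+$ prescribed. Let $f_i=\mathbf 1-2e_i$. The right side prescribes $f_i$ on $X_i$. The left side does the same, except that it prescribes $-f_1$ on $X_1$.

Use coordinates in the orthonormal basis $(f_i/2)_{i\le4}$. The cube $\{\pm1\}^4$ becomes
$$\{\pm2e_i:i\le4\}\cup\{y\in\{\pm1\}^4:y_1y_2y_3y_4=1\}.$$
Every monomial has a non-negative sum over the first set. The same holds for the second, which is a group on which monomials are characters.

Expanding the exponential and summing over the free spins therefore gives a power series, with non-negative coefficients, in the coordinates of the prescribed spins. On the right of (3) all these coordinates are non-negative. On the left some have changed sign. This proves (3).

(c) For $u\in T$ and $A\subseteq T\setminus u$,
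$$e^{-F_{T\setminus u}(A)}=\frac{e^{-F_T(A)}+e^{-F_T(A\cup u)}}{1+e^{-F_T(u)}}.\tag{4}$$
By (a) and (2), $|F_T(A\cup u)-F_T(A)|\le F_T(u)$. So (4) is at least each of the two terms in its numerator. Removing items one at a time proves the first claim. For the second, take $T'=\{v\}$ with $v\in A$.

(d) If $X$ is shattered, then (c) gives $F_X\le aL$ everywhere. Split $X$ into classes $A_1,\dots,A_4$ by independent uniform choices. By (2), $\mathbb E\,\Delta(v,A_1\setminus v)\le F_X(v)/2$, and $A_1\setminus v$ is independent of the class of $v$. Adding the items of $A_1$ one at a time, and using the monotonicity of $\Delta$, we obtain
$$aL\ge\mathbb E\,F_X(A_1)\ge\mathbb E\sum_{v\in A_1}\big(F_X(v)-\Delta(v,A_1\setminus v)\big)\ge\frac{|X|L}8.\qquad∎$$

A pattern on $T$ could be likely merely because many heavy cuts produce it. The next lemma limits this effect to a constant factor.

**Lemma A.2.** There is a constant $M_0=M_0(c)$ such that, whenever $A_0\subseteq T_0\subseteq V$, some $K\subseteq V$ has $K\cap T_0=A_0$ and $\mathrm{cut}(K)\le M_0F_{T_0}(A_0)$.

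*Proof.* We may assume $A_0\ne\emptyset$. Let $\beta=68/c$. A family of VC dimension $d$ on at most $n$ points has at most $(n+1)^d$ members [19]. So Lemma A.1(c,d) gives, for every $T$,
$$\sum_{\emptyset\ne A\subseteq T}e^{-\beta F_T(A)/2}\le\sum_{j\ge1}(n+1)^{8(j+1)-17j}\le1.$$
For $T\supseteq T_0$, define
$$e^{-\Lambda(T)}=\sum_{A\subseteq T:\,A\cap T_0=A_0}e^{-\beta F_T(A)},$$
and let $\langle\cdot\rangle$ denote the average with these weights. The preceding bound gives $\langle e^{\beta F_T/2}\rangle\le e^{\Lambda(T)}$. By Jensen's inequality,
$$\langle F_T\rangle\le2\Lambda(T)/\beta.\tag{5}$$

For $u\in T\setminus T_0$, put $\delta_u(A)=F_T(u)+F_T(A)-F_T(A\triangle u)$. This equals $\Delta(u,A)$ if $u\notin A$, and $\Delta(u,T^+\setminus A)$ otherwise. Hence $\delta_u(A)\ge0$, and (2) gives $\sum_u\delta_u(A)\le4F_T(A)$.

Consider a pair $\{A,A\triangle u\}$, labeled so that $F_T(A)\le F_T(A\triangle u)$. Then $\delta=\delta_u(A)$ lies in $[0,F_T(u)]$. With $z=e^{-F_T(u)}$, convexity gives $z(e^\delta-1)\le\delta/F_T(u)\le1$. By (4), the pair contributes to $e^{-\Lambda(T\setminus u)}$ the amount
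$$e^{-\beta F_T(A)}\Big(\frac{1+ze^\delta}{1+z}\Big)^\beta\le e^{-\beta F_T(A)}\Big(1+\frac{2^\beta\delta_u(A)}L\Big).$$
Sum the right side over all $A$, and average over the $j=|T\setminus T_0|$ choices of $u$. By (5), some $u$ satisfies
$$\Lambda(T\setminus u)\ge\Lambda(T)-\frac{2^{\beta+2}\langle F_T\rangle}{jL}\ge\Big(1-\frac b{jL}\Big)\Lambda(T),\qquad b=\frac{2^{\beta+3}}\beta.$$
Iterating from $V$ down to $T_0$ yields
$$\beta F_{T_0}(A_0)=\Lambda(T_0)\ge e^{-2b(1+\ln n)/L}\Lambda(V)\ge e^{-5b/c}\Lambda(V).$$
Applying (5) with $T=V$ proves the lemma with $M_0=2e^{5b/c}$. ∎

Set $M=4M_0$ and $\mathcal K=\{K\subseteq V:\mathrm{cut}(K)\le M\ln n\}$. We have shown the following.

- **(K1)** If $\mathbb P[S\cap T=A]\ge n^{-4}$, then $A=K\cap T$ for some $K\in\mathcal K$.
- **(K2)** The VC dimension of $\mathcal K$ is at most $16M/c$.

## Appendix B: Proof of Theorem III.1 (Block Structure)

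### B-I. Weak correlations do not accumulate

**Lemma B.1.** For every $\epsilon>0$ there is $\eta=\eta(c,\epsilon)>0$ with the following property. Let $p_v\ge n^{-2}$ and $W\subseteq V\setminus v$. Let $\mathcal E\subseteq\{v\in S\}$ be an event with $\mathbb P[\mathcal E,\,u\in S]\le\eta p_v$ for all $u\in W$. Then the posterior $\Pi=\mathbb P[v\in S\mid S\cap W]$ satisfies
$$\mathbb P[\mathcal E,\ \Pi>n^{2\epsilon}p_v]\le2\epsilon p_v.$$

*Proof.* Choose $\zeta\in(0,\frac14)$ with $\ln\frac1{4\zeta}\ge4M/\epsilon^2$, and let $\eta=\epsilon\zeta$. We may assume that $\mathbb P[\mathcal E]\ge\epsilon p_v\ge n^{-3}$. Put $\theta_x=\mathbb P[x\in S\mid\mathcal E]$, so that $\theta_v=1$ and $\theta\le\zeta$ on $W$.

*Step 1: Some convex combination $\psi$ of indicators of sets in $\mathcal K$ has $\|\psi-\theta\|_\infty\le\zeta$.* Otherwise, separation gives $\nu\in\mathbb R^V$ with $\|\nu\|_1=1$ and
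$$\langle\nu,\theta\rangle>\max_{K\in\mathcal K}\nu(K)+\zeta.$$
Draw $N$ independent points from $|\nu|$, and give each the mass $\pm1/N$ according to the sign of $\nu$. Call the result $\hat\nu$.

Empirical measures converge uniformly on a family of bounded VC dimension, at a rate depending only on that dimension [20]. Apply this on the positive and negative parts of $\nu$, using (K2), and apply Chebyshev's inequality to $\langle\hat\nu,\theta\rangle$. For some $N=N(c,\zeta)$, there is an outcome in which $\hat\nu$ and $\nu$ agree within $\zeta/3$ on $\theta$ and on every $K\in\mathcal K$.

By (K1), applied to the support of $\hat\nu$,
$$\langle\hat\nu,\theta\rangle=\mathbb E[\hat\nu(S)\mid\mathcal E]\le\max_{K\in\mathcal K}\hat\nu(K)+2^N/n.$$
This is a contradiction for large $n$.

*Step 2: A separating cut.* With $\psi_g=0$, convexity gives
$$\int_0^1\mathrm{cut}(\{\psi>s\})\,ds=\sum_{xy}w_{xy}|\psi_x-\psi_y|\le M\ln n.$$
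Hence, for some $s\in[2\zeta,\frac12]$, the set $K=\{\psi>s\}$ satisfies
$$s\cdot\mathrm{cut}(K)\le\frac{M\ln n}{\ln(1/(4\zeta))}\le\frac{\epsilon^2}4\ln n.$$
This set contains $v$ and avoids $W$, and $\theta\le2s$ outside it. Let $\Gamma$ be the weight of the edges between $K$ and $S\setminus K$. Then $\mathbb E[2\Gamma\mid\mathcal E]\le\epsilon^2\ln n$, so $\mathbb P[2\Gamma>\epsilon\ln n\mid\mathcal E]\le\epsilon$.

*Step 3: Bounding the posterior.* Given $S\setminus K$, a set $A\subseteq K$ has weight $e^{-\mathrm{cut}(A)}$ times a factor in $[1,e^{2\Gamma}]$. Using FKG,
$$\Pi':=\mathbb P[v\in S\mid S\setminus K]\le e^{2\Gamma}\,\mathbb P[v\in S\mid S\subseteq K]\le e^{2\Gamma}p_v.$$
Since $\Pi$ is a function of $S\setminus K$, we also have
$$\mathbb P[v\in S,\ \Pi'<n^{-\epsilon}\Pi]=\mathbb E\big[\Pi'\,\mathbf 1\{\Pi'<n^{-\epsilon}\Pi\}\big]\le n^{-\epsilon}p_v.$$
Thus $\Pi\le n^{2\epsilon}p_v$ on $\mathcal E$, except with probability $(\epsilon+n^{-\epsilon})p_v$. ∎

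### B-II. Greedy blocks have small boundary

Two sets *overlap* if they intersect and neither contains the other. A set is *split* by $B$ if it meets both $B$ and its complement.

**Lemma B.2.** Let $\mu$ be a non-negative weight on the non-empty subsets of a finite set $X$, whose support $\mathcal A$ satisfies the following.

- (i) If $A,A'\in\mathcal A$ overlap, then $A\cap A'$, $A\cup A'$ and $A\setminus A'$ lie in $\mathcal A$.
- (ii) There are no pairwise disjoint non-empty sets $B,D_1,D_2,D_3$ with all $B\cup D_i\in\mathcal A$.

Define the score $\sigma_B(u)=\mu\{A:u\in A,\ A\cap B\ne\emptyset\}$. Suppose that $X$ is ordered greedily, meaning that $v_{i+1}$ maximizes $\sigma_{B_i}$ outside $B_i=\{v_1,\dots,v_i\}$. Then, for $1\le i<|X|$,
$$\mu\{A:A\text{ is split by }B_i\}\le2\sigma_{B_i}(v_{i+1}).$$

*Proof.* We use induction on $|X|$. Adding a small weight to $X$ and to each singleton preserves (i), (ii) and the greedy order. Letting this weight tend to zero, we may assume that these sets lie in $\mathcal A$.

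Suppose that an initial segment $B=B_j\ne X$ lies in $\mathcal A$, as $B_1$ does. Consider the minimal members of $\mathcal A$ that strictly contain $B$. By (i), any two intersect exactly in $B$. By (ii), there are at most two of them, say $B\cup D_1$ and possibly $B\cup D_2$. If there are two, then $D_1,D_2\in\mathcal A$ by (i). Any $A\in\mathcal A$ split by $B$ has $A\cup B\in\mathcal A$, and so contains some $D_l$.

No $A\in\mathcal A$ overlaps $D_l$. Indeed, if such an $A$ met $B$, then $B\cup(A\cap D_l)$ would lie in $\mathcal A$. If it did not, then $B\cup(D_l\setminus A)$ would lie in $\mathcal A$. Both contradict minimality.

Let $x$ lie outside $B$ and the sets $D_l$. The smallest member of $\mathcal A$ containing $B\cup x$ contains some $D_l$. Hence every member counted in $\sigma_B(x)$ contains this $D_l$. Since $\mu(B\cup D_l)>0$, the items of $D_l$ have a strictly larger score than $x$. We may therefore assume that $v_{j+1}\in D:=D_1$.

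Let $e=\mu\{A:A\supsetneq D\}$, and let $\sigma^D$ be the score for the restriction of $\mu$ to subsets of $D$. Suppose that $\emptyset\ne D'\subsetneq D$, $u\in D\setminus D'$ and $x\notin B\cup D$. Since nothing overlaps $D$,
$$\sigma_{B\cup D'}(u)=e+\sigma^D_{D'}(u),$$
$$\sigma_{B\cup D'}(x)\le\sigma_B(v_{j+1})+\mu\{A\supsetneq D:A\cap B=\emptyset\}=e.$$
The inequality is strict unless $x\in D_2$. In that case $D\in\mathcal A$, so $\sigma^D_{D'}(u)>0$. The order therefore lists all of $D$ next, greedily for $\sigma^D$, and reaches another initial segment $B\cup D\in\mathcal A$.

It follows that every $B_i$ has the form $B\cup D'$, with $D'\subsetneq D$ and $v_{i+1}\in D$. If $D'=\emptyset$, each split member contains $D_1$ or $D_2$, and the bound follows from the greedy choice. Otherwise, the split members are of three kinds.

- Those disjoint from $D$ contain $D_2$ and meet $B$. They weigh at most $\sigma_B(v_{j+1})\le e$.
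- Those strictly containing $D$ weigh at most $e$.
- Those inside $D$ weigh at most $2\sigma^D_{D'}(v_{i+1})$, by induction.

The total is at most $2\sigma_{B_i}(v_{i+1})$. ∎

Now let $B$ be a greedy block whose seed has marginal $p_*\ge n^{-2}$. Let $W_B$ be the union of the later blocks. All marginals in $B\cup W_B$ are at most $(1+o(1))p_*$. Each item of $B$ has marginal at least $\epsilon p_*/2$, and items are added only while $\epsilon p(B)\le2p_*$. Hence
$$|B|\le1+4/\epsilon^2,\qquad q_B=O_\epsilon(p_v)\quad\text{for all }v\in B.\tag{6}$$

**Lemma B.3.** Fix $N$. For $n$ large in terms of $c,\epsilon,N$, every block $B$ and every $J\subseteq W_B$ with $|J|\le N$ satisfy
$$\mathbb P[S\cap B\ne\emptyset,\ S\cap J\ne\emptyset]\le3\epsilon\,p(B).$$

*Proof.* Take a sequence of counterexamples with $n\to\infty$. After relabeling and passing to a subsequence, the set $X=B\cup J$ and the order of $B$ are fixed, and all the limits
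$$\mu(A)=\lim\mathbb P[S\cap X=A]/p_*,\qquad\emptyset\ne A\subseteq X,$$
exist. Since $\mathbb P[S\cap X=\emptyset]\to1$, every non-empty $A$ has $F_X(A)\ge\ln(1/p_*)-o(1)$. Moreover, $\mu(A)>0$ exactly when $F_X(A)\le\ln(1/p_*)+O(1)$.

Lemma A.1(a) now gives property (i). If $B_0,D_1,D_2,D_3$ violated (ii), then $\Delta(B_0,D_i)\ge F_X(B_0)-O(1)$ for each $i$. Since $F_X(B_0)\to\infty$, this contradicts (2).

The order of $B$ extends to a greedy order for $\mu$. By the stopping rule, the next score is at most $\epsilon\lim p(B)/p_*$. Lemma B.2 bounds the probability in question by $(2\epsilon+o(1))p(B)$, a contradiction. ∎

### B-III. Completing the proof

By the chain rule, $H(S\cap T)=\sum_BH(S\cap B\mid S\cap W_B)$. Fix $B$, and take $\eta$ from Lemma B.1. Starting from $J=\emptyset$, add an item $u\in W_B$ to $J$ as long as one satisfies
$$\mathbb P[S\cap B\ne\emptyset,\ S\cap J=\emptyset,\ u\in S]>\eta\min_{v\in B}p_v.$$
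The successive events are disjoint, so $|J|=O_{c,\epsilon}(1)$ by (6).

Apply Lemma B.3 to $J$. For each $v\in B$, apply Lemma B.1 with $W=W_B$ and $\mathcal E=\{v\in S,\ S\cap J=\emptyset\}$. We find that, with probability at least $q_B-5\epsilon p(B)$, some $v\in S\cap B$ has
$$\mathbb P[v\in S\mid S\cap W_B]\le n^{2\epsilon}p_v\le n^{2\epsilon}q_B.$$
On this event, the realized value of $S\cap B$ also has conditional probability at most $n^{2\epsilon}q_B$. Since $\ln(1/q_B)\le2\ln n$ and $q_B\le p(B)$,
$$H(S\cap B\mid S\cap W_B)\ge q_B\ln\frac1{q_B}-12\epsilon\,p(B)\ln n.$$
Summing over $B$ proves the theorem. ∎

## Appendix C: Proof of Theorem II.1 (General Achievability Result)

Throughout, $\epsilon=c_0\alpha^2$, where $c_0$ is small in terms of $c$.

### C-I. Choosing the representatives

**Lemma C.1.** There is a constant $c_1=c_1(c)>0$ such that every $T$ as in Theorem III.1 satisfies
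$$\Psi(T)\ge c_1\ln n\sum_{v\in T}\mathrm{dis}(v,T^+\setminus v).$$

*Proof.* Every cut of $V^+$ has weight at least $L$. By the fractional form of the Tutte–Nash-Williams theorem (see [13]), there is a random spanning tree containing each edge $xy$ with probability at most $2w_{xy}/L$.

For a block $B$, a walk around this tree induces a cyclic order on $B^+$. Any $K\in\mathcal K$ separates, on average, at most $4\,\mathrm{cut}(K)/L\le8M/c$ consecutive pairs. By (K1), $S$ agrees on $B$ with some such $K$, except with probability $2^{|B|}n^{-4}=o(q_B)$. No pair is separated when $S\cap B=\emptyset$. Hence
$$\sum_{v\in B}\mathrm{dis}(v,B^+\setminus v)\le(8M/c+1)\,q_B.$$
Finally, (6) gives $\ln(1/q_B)\ge\frac c2\ln n$. ∎

Let $V_0$ contain all items with $p_v\ge2n^{-2}$ and none with $p_v<n^{-2}$. Form $T$ by keeping each item of $V_0$ independently with probability $\pi$. Put
$$\mathrm{Err}(T)=\sum_{v\in V}\mathrm{dis}(v,T^+).$$
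As $\pi$ goes from 0 to 1, the mean of $\mathrm{Err}(T)$ decreases continuously from $k$ to at most $2/n$. Choose $\pi$ so that this mean lies in $[\alpha k/40,\alpha k/20]$, and let $m=\pi k$.

We first check that $m\to\infty$. For all items $u,v$,
$$p_v-\mathrm{dis}(u,v)=2\,\mathbb P[u,v\in S]-p_u\le2\,\mathrm{Cov}(U_u,U_v),$$
and the covariances are non-negative. So $k/2\le k-\mathbb E\,\mathrm{Err}(T)\le2\pi\mathrm{Var}|S|$, and (A3) gives $m\to\infty$.

Next, take a reconstruction attaining $R(\epsilon)$, and let $e_v$ be its error probability at $v$. Fano's inequality gives $H(S\cap T)\le R(\epsilon)+\sum_{v\in T}h(e_v)$. By concavity,
$$\sum_{v\in V}h(e_v)\le nh(\epsilon k/n)\le\epsilon k\ln n.\tag{7}$$
Theorem III.1 therefore yields $\Psi(T)\le R(\epsilon)+G(T)$, where
$$G(T)=\sum_{v\in T}\big(h(e_v)+12\epsilon p_v\ln n\big),\qquad\mathbb E\,G(T)\le13\epsilon m\ln n.$$

On the other hand, $T\setminus v$ is independent of whether $v\in T$, so
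$$\mathbb E\sum_{v\in T}\mathrm{dis}(v,T^+\setminus v)\ge\pi\big(\mathbb E\,\mathrm{Err}(T)-2/n\big)\ge\alpha m/50.$$
Combining these bounds with Lemma C.1 gives, for small $c_0$,
$$R(\epsilon)\ge c_1\alpha m\ln n/100.\tag{8}$$

The average over $T$ of $\mathrm{Var}|S\cap T|$ is at most $m+\pi^2\mathrm{Var}|S|$. By Markov's inequality, with probability at least $0.6$ the set $T$ satisfies
$$\mathrm{Err}(T)\le\frac{\alpha k}2,\quad p(T)\le10m,\quad\mathrm{Var}|S\cap T|\le10(m+\pi^2\mathrm{Var}|S|)=o(m^2),\tag{9}$$
$$\Psi(T)\le R(\epsilon)+130\epsilon m\ln n.\tag{10}$$
We fix such a set $T$.

### C-II. The tests

**Lemma C.2.** Fix $a>0$, and let $k'\to\infty$ with $k'=O(n^{1-c})$. Suppose that at most $k'$ out of at most $k'n^a$ objects are positive. There is a random non-adaptive design with
$$\big((1+\epsilon)^2+o(1)\big)\frac{k'a\ln n}C$$
tests, and a decoder running in time $o(n)$, such that each positive object is missed with probability $o(1)$ and each other object is reported with probability at most $n^{-a}$.

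*Proof.* Fix an integer $r\ge2$, and set
$$b=\lceil(1+\epsilon)k'/r\rceil,\qquad\ell=\lceil2ar/c\rceil,\qquad x=\lceil n^{a/\ell}\rceil.$$
Give the objects distinct uniformly random addresses in $[b]\times[r^3]\times[x]^\ell$. An address consists of a bucket, a cell of that bucket, and $\ell$ digits.

Test each cell $\lceil\sqrt{\ln n}\rceil$ times. For each bucket and digit position, use a further $\lceil(1+\epsilon)r\ln x/C\rceil$ tests. Each pair of a cell and a digit value receives an independent Bernoulli($\nu$) codeword, where $(1-\nu)^r=\frac12$. Objects join the tests indicated by their codewords. The total number of tests is as claimed.

The decoder finds the cells containing a positive object by majority vote. In each bucket with at most $r$ such cells, it decodes their digits by maximum likelihood, one position at a time. This takes time $O_r(k'n^{c/2}\ln n)=o(n)$.

Consider the bucket of a given positive object. Except with probability $O(1/(\epsilon^2r))$, it contains $s\le r$ positive objects, all in different cells. This follows from Chebyshev's inequality and a union bound over pairs.

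Each digit position is then an $s$-user multiple-access channel, with rate at most $C/((1+\epsilon)r)$ per user. Random codebooks have vanishing error if the total rate of each set of $\tau$ users is bounded below their mutual information with the output, given the other inputs [21]. Here that information satisfies
$$I(X_{[\tau]};Y\mid X_{[s]\setminus[\tau]})\ge I(X_{[\tau]};Y\mid X_{[r]\setminus[\tau]})\ge\frac\tau rI(X_{[r]};Y)=\frac\tau rC.$$
The first inequality holds because each extra user multiplies the information by $1-\nu$. The second holds because, for independent exchangeable inputs, the terms of the chain rule are non-decreasing. The miss probability is therefore $O(1/(\epsilon^2r))+o(1)$.

At most $br$ addresses are reported. Given the addresses of the positive objects, the codebooks and the noise, any other object has a uniform address among at least $br^3n^a-k'\ge brn^a$ possibilities. This gives the false report bound. Finally, let $r\to\infty$ sufficiently slowly. ∎

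We apply the lemma to blocks. A block is positive if it meets $S$, and placing it in a test means including all its items.

Let class $j$ consist of the blocks with $n^{-j\epsilon}<q_B\le n^{-(j-1)\epsilon}$. Only $j\le3/\epsilon$ occur. Let $Q_j$ be the sum of $q_B$ over class $j$, and set $k_j=\lceil Q_j+\epsilon^2m\rceil$. The class has at most $k_jn^{j\epsilon}$ blocks, so we use Lemma C.2 on it with $k'=k_j$ and $a=j\epsilon$.

We need the following consequence of FKG:
$$\text{if }f'+f\text{ and }f'-f\text{ are increasing in }S,\text{ then }\mathrm{Var}f\le\mathrm{Var}f'.\tag{11}$$
Take $f'=|S\cap T|$, and let $f$ count the positive blocks of a class. By (9) and Chebyshev's inequality, with probability $1-o(1)$ each class $j$ has at most $k_j$ positive blocks and $|S\cap T|\le11m$. Call this event $\mathcal G$.

To decode inside the blocks, add $\lceil\sqrt{\ln n}\rceil$ independent batches of $\lceil22m\rceil$ tests. In each batch, every item of $T$ joins one uniformly random test. On $\mathcal G$, an item's test is positive with probability $1-\rho$ if the item is defective, and at most $\frac12$ otherwise. Thresholding midway thus classifies any given item correctly with probability $1-o(1)$.

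Declare $u\in T$ defective if its block $B$ is reported and it passes this threshold. If $B$ is in class $j$, then (6) gives
$$\mathbb P[\mathcal G,\ u\text{ is misclassified}]\le o(1)\,(p_u+q_B+n^{-j\epsilon})=o(p_u),\tag{12}$$
uniformly in $u$.

By (9) and the definition of the classes, $\sum_jk_j\,j\epsilon\ln n\le\Psi(T)+20\epsilon m\ln n$. Using (10) and then (8), the total number of tests satisfies
$$Ct\le(1+\epsilon)^3\big(R(\epsilon)+151\epsilon m\ln n\big)\le(1+\epsilon)^3\Big(1+\frac{15100\,\epsilon}{c_1\alpha}\Big)R(\epsilon).$$
For small $c_0$, this is at most $(1+\alpha)R(\epsilon)$.

### C-III. The error probability

Let $\widetilde S=\{v:\mathrm{rep}(v)\in S\}$, so that $\mathbb E|S\triangle\widetilde S|=\mathrm{Err}(T)\le\alpha k/2$. We show that $|S\triangle\widetilde S|$ is concentrated.

If $\mathrm{rep}(v)=u\ne g$, then $\mathrm{dis}(u,v)\le p_v$, which means that $\mathbb P[v\in S\mid u\in S]\ge\frac12$. FKG also holds conditionally on $U_u$. By the law of total covariance, every increasing $f$ therefore satisfies
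$$\mathrm{Cov}(U_v,f)\ge\big(\mathbb P[v\in S\mid u\in S]-\mathbb P[v\in S\mid u\notin S]\big)\mathrm{Cov}(U_u,f)\ge\tfrac13\mathrm{Cov}(U_u,f).$$
Take $f=|\widetilde S|$ and sum over $v$. The Cauchy–Schwarz inequality gives $\mathrm{Var}|\widetilde S|\le9\,\mathrm{Var}|S|$.

Both $|S\cup\widetilde S|$ and $|S\cap\widetilde S|$ are increasing, so (11) gives
$$\mathrm{Var}|S\triangle\widetilde S|\le\mathrm{Var}(|S|+|\widetilde S|)=o(k^2).$$
Finally, (12) shows that the output $\widehat S$ satisfies $\mathbb E[|\widehat S\triangle\widetilde S|\mathbf 1_{\mathcal G}]=o(\mathbb E|\widetilde S|)=o(k)$. Hence $\mathbb P[|S\triangle\widehat S|>\alpha k]\to0$.

### C-IV. Computation

The construction uses only probabilities of events involving $O_\epsilon(1)$ items. With high probability, $n^{11}$ independent samples estimate all of them within $n^{-5}$. Under (A1), samples with any inverse-polynomial total variation error can be generated in polynomial time [22], [23].

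Theorem III.1 already allows these estimation errors. Elsewhere, they change the quantities in (9) and (10), the sums $Q_j$, and the bound $\frac12$ in Appendix C-III by $o(1)$, which affects none of the conclusions.

The mean of $\mathrm{Err}(T)/k$ is $n$-Lipschitz in $\pi$, so $\pi$ can be found by Monte Carlo estimation on a grid. We then draw $n$ candidates for $T$, and keep the one of least $\Psi(T)$ among those satisfying (9). With probability $1-o(1)$, it also satisfies (10). Thus $R(\epsilon)$ never has to be computed. Decoding the representatives takes time $o(n)$, and copying their statuses takes time $O(n)$. ∎

## Appendix D: Proofs of Theorem II.2 and Corollary II.4

For the converse, replace $\widehat S$ by $\emptyset$ whenever $|\widehat S|>3k$. By (A3), the error probability still vanishes and $\mathbb E|S|^2=O(k^2)$. Hence $\mathbb E|S\triangle\widehat S|\le2\alpha k+o(k)\le3\alpha k$. Given the earlier outcomes and the scheme's randomness, each test conveys at most $C$ nats about $S$. So $R(3\alpha)\le I(S;\widehat S)\le tC$. ∎

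For the corollary, achievability follows from Theorem II.1 with $\min\{\alpha,\gamma\}$ in place of $\alpha$. As in (7), $R(3\alpha)\ge H(S)-3\alpha k\ln n$, which gives the lower bound. Finally,
$$H(S)=\mathbb E[\mathrm{cut}(S)]-\ln\mathbb P[S=\emptyset],$$
and FKG gives $\mathbb P[S=\emptyset]\ge\prod_v(1-p_v)\ge e^{-2k}$. ∎

## Appendix E: Proof of Proposition II.5 (Mixed-Sign Priors)

Fix a large integer $d$. For some $\gamma>0$ and all large even $N$, there is a $d$-regular graph on $N$ vertices in which any $j\le\gamma N$ vertices span at most $2j$ edges. A random regular graph has this property, by the usual first moment bound.

The $n$ items are the vertices and edges of this graph. Put $p=n^{-1/2}$, $a=dp$ and $k_0=Ndp/2$. The defective vertices form an independent set $\mathcal I$, drawn with probability proportional to $a^{|\mathcal I|}$. Edges touching $\mathcal I$ are defective. Every other edge is defective independently with probability $p$.

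This prior gives weight $ap^{-d}$ to each defective vertex and $p/(1-p)$ to each defective edge, subject to constraints on pairs of items. Replacing the constraints by large finite penalties gives a prior (1) within total variation distance $2^{-n}$. It therefore suffices to analyze the constrained prior.

Given that some vertices lie outside $\mathcal I$, any other vertex lies in $\mathcal I$ with probability between $(1-o(1))a$ and $a$. Hence (A2) holds, and $k\sim(2d+3)k_0$. Also, $|S|$ is stochastically dominated by the independent sum $(d+1)\mathrm{Bin}(N,a)+\mathrm{Bin}(Nd/2,p)$. Its second moment is $(1+o(1))k^2$, so (A3) holds. Moreover,
$$H(S)\le(3+o(1))k_0\ln\tfrac1p,\qquad H(S\mid\mathcal I)=(1+o(1))k_0\ln\tfrac1p.$$

Take $\alpha=1/(12(2d+3))$. As in Appendix D, a successful scheme may be assumed to have $\mathbb E|S\triangle\widehat S|\le3\alpha k$. Then
$$I(S;\widehat S\mid\mathcal I)\ge H(S\mid\mathcal I)-nh(3\alpha k/n)\ge\tfrac12k_0\ln\tfrac1p.$$

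A test containing $s$ edges touches at least $\min\{s/2,\gamma N\}$ vertices. Its outcome $Y$ is determined by $\mathcal I$ unless $\mathcal I$ avoids all of them. In that case $Y$ is either still determined, or positive with probability at most $ps$. Therefore
$$H(Y\mid\mathcal I)\le e^{-dps/4}\,h\big(\min\{ps,\tfrac12\}\big)+o(1)\le O\Big(\frac{\ln d}d\Big)+o(1),$$
uniformly in $s$. Summing over the tests gives $t=\Omega(d/\ln d)\cdot H(S)$. Taking $d$ large proves the proposition. ∎
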